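# A SHARP THRESHOLD FOR SUPERLINEAR CONVERGENCE OF THE MMSSS2 CONJUGATE GRADIENT METHOD ON QUADRATICS UNDER EXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MMSSS2 method is a globally convergent modification of the NPRP conjugate gradient method. We determine its worst-case speed under exact line search on strictly convex quadratics in $n\ge3$ variables with condition number at most $\kappa>1$. For fixed $n$ and $\kappa$, reducing the gradient norm by a factor $\epsilon$ takes $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ iterations if $n=3$ and $\kappa\le\kappa_*=2.5448\ldots$, and $\Theta(\log(1/\epsilon))$ iterations otherwise. If $n=3$, the eigenvalues are distinct and $\kappa<\kappa_*$, then for almost every initial point the $k$th gradient has norm $\exp(-(c+o(1))k^2)$ with $0<c<\infty$. This law persists locally for $C^3$ functions with such a Hessian at the minimizer.

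*2020 Mathematics Subject Classification.* 65K05, 65F10, 90C20.

*Key words and phrases.* Conjugate gradient method, Superlinear convergence, Lower bound, Restart, Exact line search.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. A conjugate gradient method for the problem
$$\min\{f(\mathbf x)\mid \mathbf x\in\mathbb R^n\}$$
generates the iterates
$$\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k,\qquad \mathbf d_0=-\mathbf g_0,\qquad \mathbf d_k=-\mathbf g_k+\beta_k\mathbf d_{k-1},\tag{1.1}$$
where $\mathbf g_k=\nabla f(\mathbf x_k)$. The line search is exact if $\alpha_k$ is the first local minimizer of $f$ along $\mathbf d_k$. The strong Wolfe conditions, with $0<\delta<\sigma<1$, ask only that
$$f(\mathbf x_{k+1})\le f(\mathbf x_k)+\delta\alpha_k\mathbf g_k^T\mathbf d_k,\qquad |\mathbf g_{k+1}^T\mathbf d_k|\le-\sigma\mathbf g_k^T\mathbf d_k.\tag{1.2}$$
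Two choices of the coefficient are
$$\beta_k^{FR}=\frac{\|\mathbf g_k\|^2}{\|\mathbf g_{k-1}\|^2},\qquad \beta_k^{NPRP}=\frac{\|\mathbf g_k\|^2-\frac{\|\mathbf g_k\|}{\|\mathbf g_{k-1}\|}|\mathbf g_k^T\mathbf g_{k-1}|}{\|\mathbf g_{k-1}\|^2},$$
due to Fletcher and Reeves (see [1]) and to Zhang [2]. On a strictly convex quadratic with exact line search, both give the linear conjugate gradient method, which stops within $n$ steps.

Malik, Mamat, Abas, Sulaiman and Sukono [3] modified NPRP to obtain the MMSSS2 method. They proved sufficient descent and $\liminf\|\mathbf g_k\|=0$ under (1.2) with $\sigma<1/80$, and they reported fewer iterations than six other methods on 98 test problems. They give no rate of convergence, and we know of none in later work.

For the classical formulas, rates have long been studied. Restarting every $n$ steps gives $n$-step quadratic convergence [4]. On a quadratic with an arbitrary first descent direction, the method either terminates or converges only linearly [5]. Worst-case bounds for smooth strongly convex functions are given in [6]. Akaike [7] and Forsythe [8] studied steepest descent and linear conjugate gradients with a fixed restart length. These methods also either terminate or converge only linearly; see [9] for their limiting directions.

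Superlinear convergence without termination is known for several nonmonotone gradient methods. Dai and Fletcher [10] studied how it disappears as the dimension grows. For cyclic steepest descent with long enough cycles, Gu [11] proved doubly exponential convergence from almost every initial point, while Li and Wang [12] exhibited exceptional orbits with a linear rate.

In this article we ask how far the convergence theorem of [3] can be strengthened. Table 1 gives the answer for strictly convex quadratics under exact line search.

**Table 1.** Worst-case number of iterations needed to reach $\|\mathbf g_k\|\le\epsilon\|\mathbf g_0\|$, for fixed $n$ and $\kappa>1$, as $\epsilon\to0$

| Dimension | Bound $\kappa$ on the condition number | Iterations |
|---|---|---|
| $n\le2$ | any | at most $2$ |
| $n=3$ | $\kappa\le\kappa_*=2.5448\ldots$ | $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ |
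| $n=3$ | $\kappa>\kappa_*$ | $\Theta(\log(1/\epsilon))$ |
| $n\ge4$ | any | $\Theta(\log(1/\epsilon))$ |

The second row lies strictly between the two alternatives of [5, 8]. It arises because MMSSS2 loses conjugacy at its third step and then restarts by itself. For three distinct eigenvalues and $\kappa<\kappa_*$ we also find the rate from almost every initial point, and we extend it locally to nonquadratic functions.

Our upper bounds require exact line search. On a quadratic the exact step satisfies (1.2) whenever $\delta\le1/2$, so the lower bounds in Table 1 also apply to the algorithm of [3], for all the parameters $0<\delta<\sigma<1/80$ covered there.

## 2. Formula and Algorithm

With $\nu=1-\mu$, the coefficient of [3] is
$$\beta_k=\frac{\max\left\{0,\ \|\mathbf g_k\|^2-\left(1+\frac{\|\mathbf g_k\|}{\|\mathbf g_k-\mathbf g_{k-1}\|}\right)|\mathbf g_k^T\mathbf g_{k-1}|\right\}}{\nu\|\mathbf d_{k-1}\|^2+\mu\|\mathbf g_{k-1}\|^2}.\tag{2.1}$$
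The value used in [3] and in Table 1 is $\mu=0.6$. Our proofs cover every fixed $\mu\in[0.6,1)$. When $\beta_k=0$ the method restarts, so the truncation acts much like Powell's restart test [13].

**Algorithm 1.** *(MMSSS2 method with exact line search)*

- Step 1. Choose $\mathbf x_0$ and put $k=0$.
- Step 2. If $\mathbf g_k=\mathbf 0$, stop and regard all later gradients as zero.
- Step 3. Form $\mathbf d_k$ from (1.1) and (2.1).
- Step 4. Obtain $\mathbf x_{k+1}$ by exact line search along $\mathbf d_k$.
- Step 5. Increase $k$ by one and return to Step 2.

Except in Theorem 3.4, we take $f(\mathbf x)=\frac12\mathbf x^TA\mathbf x$ with $A$ symmetric positive definite. Then $\mathbf g_{k+1}^T\mathbf d_k=0$, $\mathbf g_k^T\mathbf d_k=-\|\mathbf g_k\|^2$, and
$$\alpha_k=\frac{\|\mathbf g_k\|^2}{\mathbf d_k^TA\mathbf d_k},\qquad \mathbf g_{k+1}=\mathbf g_k+\alpha_kA\mathbf d_k.\tag{2.2}$$
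For a given $\mathbf g_0$, scaling $A$ does not change the gradients. We may therefore assume that the spectrum of $A$ lies in $[1,\kappa]$.

The threshold is defined by
$$\kappa_*=\frac{1+u_*}{1-u_*},\qquad (1-u_*^2)(1+\nu u_*^2)=2u_*,\qquad 0<u_*<1.\tag{2.3}$$
The function $(1-u^2)(1+\nu u^2)-2u$ decreases strictly on $[0,1]$. It is positive at $\sqrt2-1$ and negative at $31/71$, so
$$1+\sqrt2<\kappa_*<2.55.$$
For $\mu=0.6$ we have $\kappa_*=2.5448\ldots$

## 3. Convergence Analysis Under Exact Line Search

This section proves the superlinear rates and the corresponding lower bounds. We use the following definitions.

**Definition 3.1.** $N_{n,\kappa}(\epsilon)$ is the supremum of $\min\{k:\|\mathbf g_k\|\le\epsilon\|\mathbf g_0\|\}$ over all initial points and all $n\times n$ matrices $A$ with condition number at most $\kappa$.

**Definition 3.2.** The *weights* $w_1,\dots,w_n$ of a nonzero vector are its squared coordinates in an orthonormal eigenbasis of $A$, normalized to have sum one. Its *grade* is the number of distinct eigenvalues that carry positive weight.

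Following the weights along the iteration is Akaike's idea [7]. We write $a\asymp b$ when $a/b$ lies between two positive constants.

**Lemma 3.1.** *Put $C_0=1+\kappa/(4\mu\nu)$. Then*
$$\frac1{\kappa C_0}\le\alpha_k\le1,\qquad \|\mathbf g_l\|^2\le\kappa\|\mathbf g_k\|^2\quad(l\ge k),\tag{3.1}$$
*and $N_{n,\kappa}(\epsilon)=O(\log(1/\epsilon))$.*

*Proof.* The sequence $2f(\mathbf x_k)=\mathbf g_k^TA^{-1}\mathbf g_k$ is nonincreasing, which gives the bound on $\|\mathbf g_l\|$. The denominator in (2.1) is at least $2\sqrt{\mu\nu}\,\|\mathbf d_{k-1}\|\|\mathbf g_{k-1}\|$. Hence
$$\|\mathbf g_k\|^2\le\|\mathbf d_k\|^2=\|\mathbf g_k\|^2+\beta_k^2\|\mathbf d_{k-1}\|^2\le C_0\|\mathbf g_k\|^2,$$
and the bounds on $\alpha_k$ follow. Finally,
$$f(\mathbf x_{k+1})=f(\mathbf x_k)-\tfrac12\alpha_k\|\mathbf g_k\|^2\le\left(1-\frac1{\kappa C_0}\right)f(\mathbf x_k).\qquad\square$$

A superscript $*$ marks a quantity of the linear conjugate gradient method started at $\mathbf x_0$. Its gradients are mutually orthogonal, its directions are $A$-conjugate, and it stops after as many steps as the grade of $\mathbf g_0$ [1, Chapter 5].

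**Lemma 3.2.** *The first two steps of Algorithm 1 are those of the linear conjugate gradient method. In particular, $\mathbf g_2=\mathbf 0$ if $\mathbf g_0$ has grade at most two. Otherwise, with*
$$\omega=\frac1{1+\nu\beta_1},\qquad K=\frac{\alpha_2}{\alpha_1}(1-\omega)\beta_2^*,$$
*we have $\beta_2=\omega\beta_2^*$ and*
$$\frac1{\alpha_2}=\frac1{\alpha_2^*}+\frac{(1-\omega)^2\beta_2^*}{\alpha_1},\qquad \mathbf g_3=\frac{\alpha_2}{\alpha_2^*}\mathbf g_3^*+K(\mathbf g_1-\omega\mathbf g_2).\tag{3.2}$$

*Proof.* Since $\mathbf g_1^T\mathbf g_0=0$ and $\|\mathbf d_0\|=\|\mathbf g_0\|$, formula (2.1) gives $\beta_1=\beta_1^*$. Next, $\mathbf g_2^T\mathbf g_1=0$ and $\|\mathbf d_1\|^2=(1+\beta_1)\|\mathbf g_1\|^2$. Thus $\beta_2=\omega\beta_2^*$ and
$$\mathbf d_2=\mathbf d_2^*-(1-\omega)\beta_2^*\mathbf d_1.$$
Conjugacy of $\mathbf d_1$ and $\mathbf d_2^*$ gives the first identity in (3.2). For the second, substitute $A\mathbf d_1=(\mathbf g_2-\mathbf g_1)/\alpha_1$ and $A\mathbf d_2^*=(\mathbf g_3^*-\mathbf g_2)/\alpha_2^*$ into $\mathbf g_3/\alpha_2=\mathbf g_2/\alpha_2+A\mathbf d_2$. $\square$

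For the rest of this section, $n=3$ and the spectrum lies in $[1,2.55]$. Let $\mathbf v$ be a unit vector that is not an eigenvector. With $m_i=\mathbf v^TA^i\mathbf v$, define
$$q=m_1,\qquad V=m_2-q^2,\qquad r=\frac{m_3-m_2^2/q}{V},\qquad M=\frac{\nu Vr}{q^2},$$
$$s=q+\frac Vq-M,\qquad R_{\mathbf v}(\lambda)=Mq+s\lambda-\lambda^2.\tag{3.3}$$
Direct substitution gives
$$\mathbf v^TR_{\mathbf v}(A)\mathbf v=0,\qquad \mathbf v^TAR_{\mathbf v}(A)\mathbf v=-V(r+M).\tag{3.4}$$

The compression of $A$ to $\operatorname{span}\{\mathbf v,A\mathbf v\}$ has the matrix
$$\begin{pmatrix}q&\sqrt V\\ \sqrt V&r+V/q\end{pmatrix},\tag{3.5}$$
with determinant $qr$ and eigenvalues in $[1,2.55]$. Also $V\le(q-1)(2.55-q)$, because $(A-I)(2.55I-A)\succeq0$. These facts imply
$$V<1,\qquad \frac V{q^2}<\frac14,\qquad 1+\frac V{q(q-1)}\le r\le2.55,\qquad 0<M\le0.255.\tag{3.6}$$

The next lemma shows that the method restarts at every third step.

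**Lemma 3.3.** *Let $\mathbf g_0=\mathbf v$ be a unit vector of grade three, and put $t=\omega\|\mathbf g_2\|/\|\mathbf g_1\|$. Then $\mathbf g_3$ is a positive multiple of $R_{\mathbf v}(A)\mathbf v$, and*
$$\|\mathbf g_3\|^2\le0.91\,|\mathbf g_3^T\mathbf g_2|,\tag{3.7}$$
*so that $\beta_3=0$. Moreover,*
$$\rho(\mathbf v):=\|\mathbf g_3\|\asymp V^{3/2}t^2,\qquad V^2t^2\asymp w_1w_2w_3.\tag{3.8}$$
*The constants in the first relation depend only on $\mu$. Those in the second may also depend on $A$.*

*Proof.* From (2.2) we get $\beta_1=V/q^2$, $\alpha_1=1/r$, and
$$\mathbf g_1=\frac{(qI-A)\mathbf v}{q},\qquad \mathbf g_2=\mathbf g_1-\frac{A\big((q+V/q)I-A\big)\mathbf v}{qr}.$$
Therefore
$$\mathbf g_1-\omega\mathbf g_2=\frac{\omega}{qr}R_{\mathbf v}(A)\mathbf v.\tag{3.9}$$
In (3.2) we have $\mathbf g_3^*=\mathbf 0$ and $K=\alpha_2Mt^2/\omega$. By (3.1) and (3.6),
$$\frac{\|\mathbf g_3\|^2}{|\mathbf g_3^T\mathbf g_2|}=\alpha_2M(1+t^2)\le0.255\cdot3.55<0.91.$$
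Also $\|\mathbf g_3\|=K\sqrt{V(1+t^2)}/q$, which gives the first relation in (3.8).

For the second, compute the Gram determinant of $\mathbf v,A\mathbf v,A^2\mathbf v$ in two ways:
$$q^4r^2\|\mathbf g_1\|^2\|\mathbf g_2\|^2=w_1w_2w_3\prod_{i<l}(\lambda_i-\lambda_l)^2.$$
The left side equals $r^2V^2t^2/\omega^2$. $\square$

The threshold enters through an inequality for matrices of order two.

**Lemma 3.4.** *Let $B>0$, and let $\begin{pmatrix}q&-B\\-B&q'\end{pmatrix}$ have determinant $\Delta$ and eigenvalues in $[1,\kappa]$, where $\kappa\le\kappa_*$. Put*
$$\tau=1-\frac{B^2}{q}+\frac{\nu B^2\Delta}{q^3},\qquad \tau'=1-\frac{B^2}{q'}+\frac{\nu B^2\Delta}{q'^3}.$$
*Then $\tau,\tau'>0$ and $\tau\tau'\ge B^2$. The last inequality is strict if $\kappa<\kappa_*$.*

*Proof.* Positivity follows from $B\le(\kappa-1)/2<1$. Put $u=B/\sqrt{qq'}$. The bounds on the eigenvalues give $(q-1)(q'-1)\ge B^2$ and $(q+q')/2+B\le\kappa$. Hence $1+B\le\sqrt{qq'}\le\kappa-B$, that is,
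$$\frac{1+u}{\kappa u}\le\frac1B\le\frac{1-u}{u}.\tag{3.10}$$
In particular $u\le u_*<1/2$.

From $q+q'\le qq'+1-B^2$ we obtain
$$P:=\left(1-\frac{B^2}q\right)\left(1-\frac{B^2}{q'}\right)\ge B^2+(1-2B^2)(1-u^2).$$
The Cauchy–Schwarz inequality gives $\sqrt{\tau\tau'}\ge\sqrt P+\nu Bu(1-u^2)$. It is therefore enough to show
$$B^2+(1-2B^2)(1-u^2)\ge B^2\big(1-\nu u(1-u^2)\big)^2,$$
which is equivalent to
$$B^{-2}-2+2\nu u-\nu^2u^2(1-u^2)\ge0.$$
By (3.10), the left side is at least
$$J(u)=\frac{(1+u)^2}{\kappa_*^2u^2}-2+2\nu u-\nu^2u^2(1-u^2),$$
and it exceeds $J(u)$ if $\kappa<\kappa_*$. On $(0,1/2)$ we have $J'(u)\le-24/\kappa_*^2+2\nu<0$. Finally, (2.3) gives
$$J(u_*)=\frac{1-\nu u_*^2}{u_*^2}\left[(1-u_*^2)(1+\nu u_*^2)-2u_*\right]=0.$$
Thus $J(u)\ge0$. $\square$

Write $\mathbf v_j=\mathbf g_{3j}/\|\mathbf g_{3j}\|$, and let $V_j,t_j$ be the corresponding values of $V,t$. We consider the indices $j$ for which $\mathbf v_j$ has grade three. If the grade drops, the method stops within two further steps.

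For steepest descent, the variance $V$ is monotone [7]. The proof below uses $V$ in a first stage and a different quantity afterwards.

**Lemma 3.5.** *If $\kappa\le\kappa_*$, then $\inf_jV_j>0$, and $\sum_j(V_jt_j^2)^2$ is bounded by an absolute constant. If $\kappa<\kappa_*$, then also $\sum_jV_jt_j^2<\infty$.*

*Proof.* Let $\mathbf v=\mathbf v_j$ and $\mathbf v'=\mathbf v_{j+1}$, and mark the quantities belonging to $\mathbf v'$ by a prime. Complete the orthonormal pair $\mathbf v,\mathbf v'$ to an orthonormal basis with a vector $\mathbf z$. In this basis write
$$A=\begin{pmatrix}q&-B&\xi\\-B&q'&\xi'\\ \xi&\xi'&\ell\end{pmatrix},\qquad V=B^2+\xi^2,\qquad V'=B^2+\xi'^2.$$
In the notation of Lemma 3.3, $A\mathbf v=q(\mathbf v-\mathbf g_1)$ and $\mathbf v'$ is the normalization of $\mathbf g_1-\omega\mathbf g_2$. Hence
$$B=\sqrt{\frac V{1+t^2}}>0,\qquad \xi^2=\frac{Vt^2}{1+t^2}\asymp Vt^2.\tag{3.11}$$
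In particular, $\mathbf v'$ is not an eigenvector. Put
$$T=\ell-\frac Vq+M,\qquad T'=\ell-\frac{V'}{q'}+M'.$$
With $\Delta,\tau,\tau'$ as in Lemma 3.4, we first show that
$$T\ge\tau+\xi^2/5,\qquad T'\ge\tau'+\xi'^2/5.\tag{3.12}$$

The Schur complement of the entry $q$ has the form
$$\tilde A=\begin{pmatrix}\Delta/q&m\\m&\tilde\ell\end{pmatrix},\qquad \tilde\ell=\ell-\frac{\xi^2}q.$$
Its inverse is a principal block of $A^{-1}$, so $\tilde A\succeq I$ and $m^2\le1.55(\tilde\ell-1)$. By (3.5),
$$Vr=(-B,\xi)\,\tilde A\,(-B,\xi)^T\ge\frac{B^2\Delta}q-B^2m^2.$$
Since $\nu B^2/q^2\le0.1$, it follows that
$$T=\tilde\ell-\frac{B^2}q+M\ge\tau+0.845(\tilde\ell-1).$$
Further, $(q-1)(\ell-1)\ge\xi^2$ gives $\tilde\ell-1\ge\xi^2/(q(q-1))\ge\xi^2/4$. This proves the first inequality in (3.12). Exchanging $\mathbf v$ and $\mathbf v'$ in this argument proves the second.

The relation $\mathbf z^TR_{\mathbf v}(A)\mathbf v=0$ reads
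$$B\xi'=T\xi.\tag{3.13}$$
As $B\le0.775$, we have $T\ge1-B^2\ge B/2$, and so $|\xi'|\ge|\xi|/2$. By (3.12) and Lemma 3.4,
$$U:=T'-\frac{B^2}T\ \ge\ \tau'-\frac{B^2}{\tau}+\frac{\xi'^2}5\ \ge\ \frac{\xi'^2}5.\tag{3.14}$$

*Case 1: $B\le0.65$.* From $(q-1)(q'-1)\ge B^2$ we get $q\ge1+B^2/1.55$. Hence $T\ge1-B^2/q>0.667$, and (3.13) yields
$$V'-V=\left(\frac{T^2}{B^2}-1\right)\xi^2\ge\frac{\xi^2}{20}.\tag{3.15}$$

*Case 2: $B>0.65$.* Put $S=r'+M'$ and $\mathbf y=R_{\mathbf v'}(A)\mathbf v'$. By (3.4) and (3.13),
$$\mathbf y^T\mathbf v'=0,\qquad \mathbf y^T(B\mathbf v-\xi'\mathbf z)=V'S,\qquad \mathbf y^T\mathbf z=B\xi-T'\xi'=-U\xi'.$$
These three equations give the orthogonal decomposition
$$\mathbf y=S(B\mathbf v-\xi'\mathbf z)+(S-U)\frac{\xi'}B(\xi'\mathbf v+B\mathbf z).$$
The next value of $B$ is $B'=V'S/\|\mathbf y\|$. With $\theta=1-U/S$ we therefore have
$$B'^2-B^2=\frac{B^2(1-\theta^2)\xi'^2}{B^2+\theta^2\xi'^2}.\tag{3.16}$$

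The inequality $(2.55-q)(2.55-q')\ge B^2$ gives $q'<2.28$. Thus $V'/q'>0.185$, and $r'>1.14$ by (3.6). Also $T<3$, so $B^2/T>0.14$. Consequently
$$U<2.55-0.185-0.14+M'<2S-0.05.$$
Since $S<3$, we obtain $1-\theta^2=U(2S-U)/S^2\ge U/180$. The denominator in (3.16) is at most $V'<1$, and therefore
$$B'^2-B^2\ge\frac{U\xi'^2}{500}\ge\frac{U\xi^2}{2000}.\tag{3.17}$$

By (3.17), once Case 2 occurs it holds at every later index. Thus $V_j\ge\min\{V_0,0.65^2\}$. Now sum (3.15) over the indices of Case 1 and (3.17) over those of Case 2. Since $V$, $B$ and $|\xi|$ are below one and $U\ge\xi^2/20$, the sum $\sum_j\xi_j^4$ is bounded by an absolute constant.

If $\kappa<\kappa_*$, Lemma 3.4 and compactness give a positive lower bound for $\tau'-B^2/\tau$ on $B\ge0.65$. Then $U$ is bounded away from zero in Case 2, and $\sum_j\xi_j^2<\infty$. Both assertions about sums now follow from (3.11). $\square$

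The following theorem gives superlinear convergence from every initial point. The last step of its proof is a device familiar from the analysis of quasi-Newton methods; see [14].

**Theorem 3.1.** *Let $n=3$ and $\kappa\le\kappa_*$. There is a constant $C$, depending only on $\mu$, such that for every $\mathbf x_0$ and every $j\ge1$,*
$$\|\mathbf g_{3j}\|\le(C/j)^{j/2}\|\mathbf g_0\|.$$

*Proof.* We may assume $\mathbf g_{3j}\ne\mathbf 0$, so that $\mathbf v_0,\dots,\mathbf v_{j-1}$ have grade three. Lemmas 3.3 and 3.5 give $\sum_{i<j}\rho(\mathbf v_i)^2\le C$. By the inequality of arithmetic and geometric means,
$$\frac{\|\mathbf g_{3j}\|^2}{\|\mathbf g_0\|^2}=\prod_{i<j}\rho(\mathbf v_i)^2\le(C/j)^j.\qquad\square$$

For the lower bounds, fix $A$ with three distinct eigenvalues $\lambda_1,\lambda_2,\lambda_3$, numbered in any order. The polynomial $R=R_{\mathbf v}$ depends only on the weights of $\mathbf v$. A cycle of three steps acts on the triangle of weights by
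$$\Phi(w)_i=\frac{w_iR(\lambda_i)^2}{\sum_lw_lR(\lambda_l)^2}.$$
By (3.4), this rational map is analytic away from the vertices. Near the edge $w_3=0$ we use the coordinates
$$p=\frac{w_2}{w_1+w_2},\qquad y=\frac{w_3}{w_1+w_2}.$$
For small $y>0$, and $p$ in a compact subset of $(0,1)$, relation (3.8) becomes
$$\rho\asymp t^2\asymp y.\tag{3.18}$$

**Lemma 3.6.** *We have $\Phi(p,0)=(1-p,0)$. Near the open edge, the map $G=\Phi\circ\Phi$ has the form*
$$G(p,y)=\big(p+y\,a(p,y),\ y\,\gamma(p,y)\big),\qquad \gamma(p,0)=\Gamma(p)^2,\tag{3.19}$$
*where $a$ and $\gamma$ are analytic and $\Gamma$ is a nonconstant rational function.*

*If $\Gamma(p)\ne0$, then near $(p,0)$ and $(1-p,0)$ the map $\Phi$ multiplies $y$ by a factor $\asymp1$. If $\lambda_3$ is the middle eigenvalue, then $\Gamma(\bar p)=-1$ for some $\bar p\in(0,1)$.*

*Proof.* On the edge we have
$$q=(1-p)\lambda_1+p\lambda_2,\qquad V=p(1-p)(\lambda_1-\lambda_2)^2,\qquad r=\lambda_1\lambda_2/q.$$
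Identity (3.9) holds there with $\mathbf g_2=\mathbf 0$, and $r/\omega=r+M$. It determines $R(\lambda_1)$ and $R(\lambda_2)$, so
$$R(\lambda)=(r+M)(q-\lambda)-(\lambda-\lambda_1)(\lambda-\lambda_2).$$
Put $\varphi(p)=R(\lambda_3)/(r+M)$. Substitution in the definition of $\Phi$ gives
$$\Phi(p,y)=\left(1-p+O(y),\ \frac{\varphi(p)^2}{V}\,y+O(y^2)\right).$$
This proves (3.19) with $\Gamma(p)=\varphi(p)\varphi(1-p)/V$, together with the assertion about the factor.

As $p\to0$, we have $V\to0$ and
$$\varphi(p)\varphi(1-p)\to\frac{\lambda_3^2(\lambda_1-\lambda_3)(\lambda_2-\lambda_3)}{\lambda_1\lambda_2}\ne0.$$
Hence $\Gamma$ is unbounded. If $\lambda_3$ is the middle eigenvalue, then $\Gamma(p)\to-\infty$ while $\Gamma(1/2)\ge0$, so $\Gamma$ takes the value $-1$. $\square$

The next theorem shows that the order $j\log j$ of the exponent in Theorem 3.1 cannot be improved for any matrix with three distinct eigenvalues.

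**Theorem 3.2.** *Let $n=3$ and let $A$ have three distinct eigenvalues in $[1,2.55]$. There is $c>0$ such that, for each $j\ge1$, some $\mathbf x_0\neq\mathbf 0$ gives*
$$\|\mathbf g_k\|\ge(c/j)^{4j}\|\mathbf g_0\|\qquad(0\le k\le6j).$$

*Proof.* Let $\lambda_3$ be the middle eigenvalue and take $\bar p$ from Lemma 3.6. Near $(\bar p,0)$ there is a constant $C$ with
$$|a|\le C,\qquad |\log\gamma(p,y)|\le C(|p-\bar p|+|y|).$$
Start from $(\bar p,y_0)$, where $y_0=c_0/j^2$ and $c_0>0$ is small.

Consider the first $j$ applications of $G$. As long as $y\le3y_0$, we have $|p-\bar p|\le3Cc_0/j$ and
$$|\log\gamma|\le3C(C+1)c_0/j\le1/j.$$
By induction, $y_0/e\le y\le ey_0$ throughout. Lemma 3.6 and (3.18) then give $\rho(\mathbf v_i)\ge c_1/j^2$ for all $i<2j$, with $c_1>0$ independent of $j$. Multiplying these inequalities proves the claim for $k=6j$, and (3.1) extends it to smaller $k$. $\square$

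Strictly below the threshold, almost every initial point gives a faster rate, which can be found exactly.

**Theorem 3.3.** *Let $n=3$ and let $A$ have three distinct eigenvalues and condition number less than $\kappa_*$. For Lebesgue almost every $\mathbf x_0$, Algorithm 1 never stops, and there is $c=c(\mathbf x_0)\in(0,\infty)$ such that*
$$\lim_{k\to\infty}\frac{\log\|\mathbf g_k\|}{k^2}=-c.\tag{3.20}$$

*Proof.* By (3.19), the Jacobian determinant of the rational map $\Phi$ is not identically zero. Hence preimages of null sets under $\Phi$ are null. In particular, almost every orbit stays in the open triangle, and then the method never stops.

Consider such an orbit. By Lemma 3.5 and (3.8), it stays away from the vertices, and the products $w_1w_2w_3$ along it are summable. So it approaches the boundary. The map $\Phi$ preserves each edge and is uniformly continuous away from the vertices, so the orbit approaches only one edge.

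In the coordinates of that edge, $\sum_jy_j<\infty$. By (3.19), $p_{2j}$ tends to some $p_\infty\in(0,1)$, and
$$y_{2j+2}/y_{2j}\to\Gamma(p_\infty)^2\le1.$$
If $0<|\Gamma(p_\infty)|<1$, then (3.18) gives $j^{-1}\log\rho(\mathbf v_j)\to\log|\Gamma(p_\infty)|$. Summing over $j$ and using (3.1), we obtain (3.20) with
$$c=-\tfrac1{18}\log|\Gamma(p_\infty)|.$$

Only finitely many edge points $\bar z=(\bar p,0)$ have $\Gamma(\bar p)\in\{0,1,-1\}$. Fix one of them and a small disc around it. Let $E$ be the set of points whose $G$-orbit stays in this disc, has $y>0$, converges to $\bar z$, and has summable $y$-coordinates. Since preimages of null sets are null, it remains to show that $E$ is null.

*Case 1: $\Gamma(\bar p)=0$.* On a complex neighbourhood of $\bar z$ we have $|\gamma|\le1/2$. On a smaller one, the iterates of $G$ therefore converge uniformly. The first coordinate of their limit is analytic, and it is nonconstant because it equals $p$ when $y=0$. The set $E$ lies in a level set of this function, so it is null.

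*Case 2: $\Gamma(\bar p)=\pm1$.* We may assume that $G$ is a bi-Lipschitz diffeomorphism of the disc onto its image. For $z\in E$, write $z_j=G^j(z)$ and let $\hat y_j$ be its second coordinate. Below, $c(z)$ denotes a positive number depending on $z$. By (3.19), $\det DG=\gamma\cdot(1+O(y))$. Summability of the $\hat y_j$ gives
$$|\det DG^j(z)|\ge c(z)\hat y_j.$$
We also have $|z_{j+1}-z_j|=O(\hat y_j)$.

Let $D_\eta$ be the disc of radius $\eta<|z-\bar z|$ around $\bar z$. By the bi-Lipschitz property, the orbit makes its final entry into $D_\eta$ at a distance $\asymp\eta$ from $\bar z$. Its remaining path is at least that long, so
$$\sum_{j:\,z_j\in D_\eta}|\det DG^j(z)|\ge c(z)\eta.\tag{3.21}$$

For an integer $m\ge1$, let $F_m$ consist of those $z\in E$ with $|z-\bar z|\ge1/m$ and $|z_j-\bar z|<1/m$ for all $j\ge1$. By injectivity, the sets $G^j(F_m)$, $j\ge0$, are pairwise disjoint. A change of variables gives
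$$\int_{F_m}\ \sum_{j:\,z_j\in D_\eta}|\det DG^j(z)|\,dz\le\pi\eta^2.$$
Divide by $\eta$ and let $\eta\to0$. Fatou's lemma and (3.21) show that $F_m$ is null. Every orbit in $E$ meets some $F_m$, so $E$ is null. $\square$

The law (3.20) excludes $m$-step quadratic convergence for every $m$, since that would force doubly exponential decay. We now extend the law to nonquadratic functions.

**Theorem 3.4.** *Let $f$ be $C^3$ near a local minimizer $\bar{\mathbf x}\in\mathbb R^3$. Suppose that $A=\nabla^2f(\bar{\mathbf x})$ is positive definite and satisfies the hypotheses of Theorem 3.3. For almost every unit vector $\mathbf v$ there is $\eta>0$ such that (3.20) holds, with some $c\in(0,\infty)$, whenever*
$$0<\|\mathbf x_0-\bar{\mathbf x}\|<\eta,\qquad \big\|\mathbf g_0/\|\mathbf g_0\|-\mathbf v\big\|<\eta.$$

*Proof.* The function is strongly convex near $\bar{\mathbf x}$. So the iterates stay near $\bar{\mathbf x}$, and $\|\mathbf g_l\|=O(\|\mathbf g_k\|)$ for $l\ge k$.

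Consider three steps that begin at a restart with gradient norm $\varrho$. Number them from zero, and divide all gradients and directions by $\varrho$. Then (2.2) holds with $A$ replaced by the mean of the Hessian along the current step, which is $A+O(\varrho)$.

Choose $\mathbf v$ whose orbit for the quadratic has $0<|\Gamma(p_\infty)|<1$. Suppose that the three steps begin with $p$ near $p_\infty$ or $1-p_\infty$, with $y>0$ small, and with
$$\varrho\le y^3.\tag{3.22}$$
For the quadratic, Lemma 3.3 and its proof give
$$\|\mathbf g_1\|\asymp1,\qquad \|\mathbf g_2\|\asymp\|\mathbf d_2\|\asymp y^{1/2},\qquad \|\mathbf g_3\|\asymp y,\qquad |\mathbf g_3^T\mathbf g_2|\asymp y^2.$$
Passing to $f$ changes $\mathbf g_1,\mathbf d_1,\mathbf g_2,\mathbf d_2$ by $O(\varrho)$, since the formulas involved are locally Lipschitz with denominators $\asymp1$. The map $(\mathbf g_2,\mathbf d_2)\mapsto\mathbf g_3$ in (2.2) is homogeneous of degree one, so its derivative is bounded where $\|\mathbf g_2\|\asymp\|\mathbf d_2\|$. Hence $\mathbf g_3$ also changes by $O(\varrho)=O(y^3)$.

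The margin in (3.7) shows that the restart still occurs. The next unit gradient changes by $O(y^2)$, so the next $p$ changes by $O(y^2)$ and the next $y$ by $O(y^{5/2})$. The next gradient norm is $\asymp y\varrho$, and the next $y$ is $\asymp y$. Thus (3.22) is preserved.

Two cycles therefore act by
$$p\mapsto p+O(y),\qquad y\mapsto y\big(\Gamma(p)^2+O(y)\big).$$
If $(p,y)$ starts close enough to $(p_\infty,0)$, then $y$ decreases geometrically and $p$ converges to a point at which $0<|\Gamma|<1$. As before, (3.20) follows.

The quadratic orbit of $\mathbf v$ reaches this neighbourhood after finitely many cycles. By continuity and (3.7), for small $\eta$ the orbit for $f$ reaches it too, and satisfies (3.22) on arrival. $\square$

## 4. Examples of Linear Convergence

We now show that neither hypothesis of Theorem 3.1 can be relaxed. As in [7, 12], the examples are periodic orbits of the weights. The first concerns the condition number.

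**Theorem 4.1.** *For every $\kappa>\kappa_*$ there are a $3\times3$ matrix $A$ with condition number at most $\kappa$, a point $\mathbf x_0\ne\mathbf 0$ and a number $\rho>0$ such that $\|\mathbf g_{3j}\|=\rho^j\|\mathbf g_0\|$ for all $j$.*

*Proof.* Take $A=\operatorname{diag}(1,1+\eta,L)$ and $\mathbf g_0=(1/2,1/2,1/\sqrt2)^T$, and put $u=(L-1)/(L+1)$. When $\eta=0$,
$$q=\frac1{1-u},\qquad V=q^2u^2,\qquad r=q(1-u^2),$$
so (3.3) gives
$$s-2=q\left[2u-(1-u^2)(1+\nu u^2)\right].$$
This changes sign at $L=\kappa_*$. By continuity, for small $\eta>0$ there is $L$ near $\kappa_*$, with $L<\min\{\kappa,2.55\}$, at which $s=2+\eta$.

For this matrix $R(1)=R(1+\eta)$. The first identity in (3.4) then gives $R(L)=-R(1)$. By Lemma 3.3, the vector $\mathbf g_3$ is nonzero and has the same weights as $\mathbf g_0$, and the method restarts. Every cycle therefore reduces the norm by the same factor. $\square$

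The second example has four variables and a Hessian close to the identity. Let $H$ be a diagonal $4\times4$ matrix with distinct eigenvalues $\lambda_i$, and let $\mathbf g_0$ have positive weights. The orthogonal Lanczos vectors are given by $\mathbf u_0=\mathbf g_0$, $\mathbf u_1=(H-a_0I)\mathbf u_0$, and
$$\mathbf u_{k+1}=(H-a_kI)\mathbf u_k-b_k\mathbf u_{k-1},\qquad a_k=\frac{\mathbf u_k^TH\mathbf u_k}{\|\mathbf u_k\|^2},\qquad b_k=\frac{\|\mathbf u_k\|^2}{\|\mathbf u_{k-1}\|^2}.$$
Define
$$\theta=\frac{b_1}{2b_1+b_3},\qquad Q(\lambda)=(\lambda-a_0)\big(\lambda-(1-\theta)a_1-\theta a_3\big)-(1-\theta)b_1.\tag{4.1}$$

**Lemma 4.1.** *Let $A=I+\zeta H$. For small $\zeta>0$ we have $\beta_4=0$, $\mathbf g_4\ne\mathbf 0$, and*
$$\mathbf g_4=\nu\zeta^6b_2(2b_1+b_3)\,Q(H)\mathbf g_0+O(\zeta^7).\tag{4.2}$$
*These statements are locally uniform in $H$ and $\mathbf g_0$.*

*Proof.* For the linear conjugate gradient method,
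$$\mathbf g_k^*=(-\zeta)^k\alpha_0^*\cdots\alpha_{k-1}^*\mathbf u_k,\qquad \frac1{\alpha_k^*}=1+\zeta a_k-\frac{\beta_k^*}{\alpha_{k-1}^*},$$
where the last term is absent for $k=0$. By induction, for $k\le3$,
$$\frac1{\alpha_k^*}=1+\zeta a_k+O(\zeta^2),\qquad \beta_k^*=b_k\zeta^2+O(\zeta^3),\qquad \mathbf d_k^*=-(-\zeta)^k\mathbf u_k+O(\zeta^{k+1}).$$

Lemma 3.2 now gives
$$K=\nu b_1b_2\zeta^4+O(\zeta^5),\qquad \mathbf d_2=\mathbf d_2^*+O(\zeta^5),\qquad \mathbf g_3=\mathbf g_3^*+\mathbf e+O(\zeta^9),$$
where
$$\mathbf e=K(\mathbf g_1-\omega\mathbf g_2)=-\nu b_1b_2\zeta^5\mathbf u_1+O(\zeta^6).$$
The quantities in (2.1) satisfy
$$\|\mathbf g_3\|^2=\|\mathbf g_3^*\|^2+O(\zeta^{10}),\qquad |\mathbf g_3^T\mathbf g_2|=K\omega\|\mathbf g_2\|^2,$$
$$\frac{\|\mathbf g_3\|}{\|\mathbf g_3-\mathbf g_2\|}=O(\zeta),\qquad \frac{\|\mathbf d_2\|^2}{\|\mathbf g_2\|^2}=1+b_2\zeta^2+O(\zeta^3).$$
Hence $\beta_3=\beta_3^*-\Lambda$ with $\Lambda=\nu b_2(b_1+b_3)\zeta^4+O(\zeta^5)$, and
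$$\mathbf d_3=\mathbf d_3^*-\mathbf e-\Lambda\mathbf d_2^*+O(\zeta^7).$$

Both $\mathbf e$ and $\mathbf d_2^*$ are $A$-conjugate to $\mathbf d_3^*$. Thus $\mathbf d_3^TA\mathbf d_3=\mathbf d_3^{*T}A\mathbf d_3^*+O(\zeta^{10})$ and $\alpha_3=\alpha_3^*+O(\zeta^4)$. Since $\mathbf g_4^*=\mathbf 0$,
$$\begin{aligned}\mathbf g_4&=(I-\alpha_3^*A)\mathbf e-\alpha_3^*\Lambda A\mathbf d_2^*+O(\zeta^7)\\&=\nu\zeta^6b_2\big[b_1(H-a_3I)\mathbf u_1+(b_1+b_3)\mathbf u_2\big]+O(\zeta^7).\end{aligned}$$
This is (4.2).

The inner product of the bracket with $\mathbf u_2$ is $(2b_1+b_3)\|\mathbf u_2\|^2>0$. Using $\mathbf g_4^T\mathbf d_3=0$, we get
$$|\mathbf g_4^T\mathbf g_3|=\beta_3|\mathbf g_4^T\mathbf d_2|\asymp\zeta^{10}.$$
As $\|\mathbf g_4\|^2\asymp\zeta^{12}$, formula (2.1) gives $\beta_4=0$. $\square$

**Theorem 4.2.** *For every $\kappa>1$ there are a $4\times4$ matrix $A$ with condition number at most $\kappa$, a point $\mathbf x_0\ne\mathbf 0$ and a number $\rho>0$ such that $\|\mathbf g_{8j}\|=\rho^j\|\mathbf g_0\|$ for all $j$.*

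*Proof.* We find an orbit of period two for the limiting map $\Psi(w)_i\propto w_iQ(\lambda_i)^2$, and then show that it survives for small $\zeta>0$.

Take $H=\operatorname{diag}(1,-1,-h,h)$ with $h$ near $1/3$. For $X,Y,Z$ near $1$ and small $\eta>0$, let
$$w\ \propto\ \left(1,\ \frac{\eta X}4,\ \frac{\eta Y}{(1+h)^2},\ \frac{\eta^2XYZ^2}{4h^2(1+h)^2}\right).\tag{4.3}$$
Define $w'$ in the same way from $X',Y',Z'$. Let $\tilde w'$ be its reflection under $\lambda\mapsto-\lambda$, which exchanges the first two entries and the last two entries.

Dividing all weights by the weight at $-1$, we see that $\Psi(w)=\tilde w'$ holds if
$$X'=\frac{16\,(Q(1)/\eta)^2}{X\,Q(-1)^2},\qquad Y'=\frac{YZ^2Q(h)^2}{h^2Q(-1)^2},\qquad Q(-h)=\eta\,\frac{Q(-1)Z'}{4h}\sqrt{\frac{XX'Y'}{Y}}.\tag{4.4}$$
Reflection changes the signs of the $a_k$ and preserves the $b_k$, so it commutes with $\Psi$. The same three equations, with primed and unprimed quantities exchanged, therefore give $\Psi(\tilde w')=w$. We fix $X=1$ and solve these six equations for $(h,Y,Z,X',Y',Z')$.

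*The equations at $\eta=0$.* Let $D_k$ be the Gram determinant of $\mathbf g_0,\dots,H^{k-1}\mathbf g_0$, where the squared coordinates of $\mathbf g_0$ are the entries in (4.3). With $D_0=1$, we have $b_k=D_{k+1}D_{k-1}/D_k^2$. By the Cauchy–Binet formula, up to factors $1+O(\eta)$,
$$D_1=1,\quad D_2=\eta(X+Y),\quad D_3=\eta^2XY(1-h)^2,\quad D_4=\eta^4X^2Y^2Z^2(1-h)^4.$$
The weights of $\mathbf u_1$ are proportional to $w_i(\lambda_i-a_0)^2$. Those of $\mathbf u_3$ are proportional to $w_i^{-1}\prod_{l\ne i}(\lambda_i-\lambda_l)^{-2}$.

Put $\psi=(1-h)X/(X+Y)$. The formulas just given show that the following rational functions are regular at $\eta=0$, with the limits
$$\frac{1-a_0}\eta\to\frac X2+\frac Y{1+h},\qquad \frac{b_1}\eta\to X+Y,$$
$$a_1\to-h-\psi,\qquad a_3\to h,\qquad \theta\to\frac1{2+Z^2}.$$
So the six equations are analytic at $\eta=0$, where
$$Q(\lambda)=(\lambda-1)\big(\lambda+h+\psi-\theta(2h+\psi)\big).$$

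At $\eta=0$, the third equation of (4.4) becomes $\theta=\psi/(2h+\psi)$, that is, $Z^2=2h/\psi-1$. Its derivative with respect to $Z$ is nonzero. When it holds,
$$Q(-1)=2(1-h),\qquad Q(h)=-2h(1-h),\qquad \frac{Q(1)}\eta\to(1-h)X\left(\frac1{2h+\psi}-\frac12\right).$$
After eliminating $Z$ and $Z'$, we are left with
$$X'=X\left(\frac2{2h+\psi}-1\right)^2,\qquad Y'=Y\left(\frac{2h}\psi-1\right)\tag{4.5}$$
and the two exchanged equations. They are solved by $h=1/3$ and $X=Y=X'=Y'=1$, which gives $Z=Z'=1$.

*Nondegeneracy.* At this solution, the linearized equations are
$$dX'-dX=-4(2\,dh+d\psi),\qquad dY'-dY=6(dh-d\psi)$$
and their exchanged versions, where
$$d\psi=\frac{dX-dY}6-\frac{dh}2,\qquad d\psi'=\frac{dX'-dY'}6-\frac{dh}2.$$
Adding each equation to its exchanged version gives $d\psi+d\psi'=-4\,dh$ and $d\psi+d\psi'=2\,dh$. Hence $dh=0$ and $d\psi'=-d\psi$. The two linearized equations also give $d\psi'-d\psi=d\psi/3$, so $d\psi=0$. Since $dX=0$, all the variations vanish.

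The Jacobian of the six equations is therefore invertible. By the implicit function theorem, for small $\eta>0$ they have a solution $\bar z$ with invertible Jacobian. Fix such an $\eta$, and write the system as $F(z)=0$.

*Passage to $\zeta>0$.* Run four steps of Algorithm 1 with $A=I+\zeta H$, once from the weights $w$ and once from $\tilde w'$. In the six equations, replace each value of the limiting polynomial by the corresponding true multiplier
$$\frac{(\mathbf g_4)_i}{\nu\zeta^6b_2(2b_1+b_3)\,(\mathbf g_0)_i}.$$
This gives a continuous system $F_\zeta$. By Lemma 4.1, $F_\zeta\to F$ uniformly near $\bar z$ as $\zeta\to0$.

For small $\zeta$, the map $z\mapsto z-DF(\bar z)^{-1}F_\zeta(z)$ sends a fixed small closed ball around $\bar z$ into itself. Brouwer's fixed point theorem yields a zero of $F_\zeta$. At this zero, four steps carry $w$ to $\tilde w'$, four more carry $\tilde w'$ back to $w$, and each group of four ends with a restart.

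Thus $\|\mathbf g_{8j}\|=\rho^j\|\mathbf g_0\|$ with $\rho>0$. The condition number is $(1+\zeta)/(1-\zeta)$, which is at most $\kappa$ for small $\zeta$. $\square$

We can now prove the classification announced in Table 1.

**Theorem 4.3.** *Fix $\mu\in[0.6,1)$, $n\ge1$ and $\kappa>1$, and let $\kappa_*$ be given by (2.3). For Algorithm 1 on strictly convex quadratics, as $\epsilon\to0$:*

1. *$N_{n,\kappa}(\epsilon)\le2$ if $n\le2$;*
2. *$N_{n,\kappa}(\epsilon)=\Theta\big(\log(1/\epsilon)/\log\log(1/\epsilon)\big)$ if $n=3$ and $\kappa\le\kappa_*$;*
3. *$N_{n,\kappa}(\epsilon)=\Theta(\log(1/\epsilon))$ if $n=3$ and $\kappa>\kappa_*$, or if $n\ge4$.*

*Proof.* Part 1 follows from Lemma 3.2. Part 2 follows from Theorem 3.1, and from Theorem 3.2 applied to any matrix with three distinct eigenvalues in $[1,\kappa]$.

In part 3, the upper bound is Lemma 3.1. The lower bound follows from Theorems 4.1 and 4.2, with (3.1) controlling the intermediate iterates. For $n>4$, repeat an eigenvalue and set the added coordinates of $\mathbf x_0$ to zero. $\square$

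## 5. Conclusion

On strictly convex quadratics with exact line search, we have determined when the global convergence of MMSSS2 can be strengthened to superlinear convergence. For $n\ge3$ and $\kappa>1$, such a guarantee holds over the whole class exactly when $n=3$ and $\kappa\le\kappa_*$, where $\kappa_*=2.5448\ldots$ for the parameter of [3]. In three variables, with distinct eigenvalues and $\kappa<\kappa_*$, the rate from almost every initial point is $\exp(-(c+o(1))k^2)$. In four variables the method can converge only linearly on problems with condition number arbitrarily close to one, which the NPRP method solves in at most four steps. The rate from almost every initial point remains open for $n\ge4$, and for $n=3$ with condition number at least $\kappa_*$.
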